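\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nash}{\mathit{Nash}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\USW}{\mathit{USW}}
\newcommand{\NFL}{\textsc{NashFL}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\av}[1]{\langle #1\rangle_k}

\title{Optimal and Near-Optimal Strategy-Proof Mechanisms\\
for Nash Welfare in Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One facility is to be placed on the unit interval for $n$ agents, each of whom has utility one minus her distance from it. We ask how well a strategy-proof mechanism can approximate the Nash welfare, the product of these utilities. The best known ratio was $2^{n-2}$. We determine the optimal deterministic ratio exactly for every $n$, and show that it is $\Theta(\gamma^n)$ for an explicit constant $1.08<\gamma<1.09$. We then turn to randomized mechanisms, evaluated by the expected product. The optimal ratio is $\Theta(\sqrt n)$ under universal strategy-proofness, and lies between $\Omega(\log n/(\log\log n)^3)$ and $2\ln n+3$ under strategy-proofness in expectation. We also show that the worst-case ratio of the Nash solution for utilitarian welfare, over all $n$, is $(1+\sqrt2)/2$.
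\end{abstract}

\section{Introduction}

A town choosing a site for a clinic on its main road must weigh the convenience of the majority against the needs of those who live far away. The same tension arises when an office sets its thermostat or a committee divides a budget between two projects. One way to resolve it is to maximize the product of the agents' utilities, known as the Nash welfare. However, the planner usually has to ask the agents where they are, and an agent can pull the Nash solution towards herself by exaggerating.

Lam, Aziz and Walsh~\cite{LAW} studied this problem for one facility on $[0,1]$, with utility equal to one minus distance. They proved that deterministic strategy-proof mechanisms cannot have a constant approximation ratio for Nash welfare, and gave one with ratio $2^{n-2}$ for $n\geq3$. They asked whether a linear ratio is possible, and suggested studying randomized mechanisms. Walsh~\cite{Walsh} later considered the geometric mean of the utilities, and left open a gap between $1.06$ and $2$ for deterministic mechanisms.

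\paragraph{Contributions}
Working in the same model, we find the optimal deterministic ratio for every $n$. The lower bound assumes only strategy-proofness, while the matching mechanism is also anonymous and Pareto optimal. Taking $n$th roots closes Walsh's gap. We then show that randomization brings the ratio for the expected product well below linear. Lotteries over deterministic strategy-proof mechanisms achieve $\Theta(\sqrt n)$ and no better, and a mechanism that is strategy-proof in expectation achieves $2\ln n+3$. The latter is optimal up to a factor $O((\log\log n)^3)$, so the impossibility of a constant ratio extends to randomized mechanisms. Table~\ref{tab} collects these bounds. We also settle the utilitarian ratio of the Nash solution, which was placed between $(1+\sqrt2)/2$ and $2$ in~\cite{LAW}. The proof of the lower bound for strategy-proofness in expectation is in the appendix.

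\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Strategy-proofness & Previous upper bound & Lower bound & Upper bound\\
\midrule
Deterministic & $2^{n-2}$ & $\rho_n$ & $\rho_n$\\
Universal & $2^{n-2}$ & $\Omega(\sqrt n)$ & $60\sqrt n$\\
In expectation & $2^{n-2}$ & $\Omega\big(\log n/(\log\log n)^3\big)$ & $2\ln n+3$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for the (expected) product of utilities. The number $\rho_n=\Theta(\gamma^n)$ is given in Definition~\ref{def:rho}.}
\label{tab}
\end{table}

\section{Related Work}

The Nash solution for a facility on a line appears in Moulin's book~\cite{Moulin03}, and the work closest to ours is its analysis by Lam, Aziz and Walsh~\cite{LAW}. Their Theorem~9 excludes a constant deterministic ratio, and its proof in fact gives $(49/48)^{n/2}\approx1.01^n$ for even $n$. Their Theorem~10 gives the ratio $2^{n-2}$ of the \textsc{MidOrNearest} mechanism. For the geometric mean, Walsh~\cite{Walsh} uses two agents to prove a lower bound of $3/(2\sqrt2)$ for deterministic, anonymous, Pareto optimal, strategy-proof mechanisms. This agrees with the case $n=2$ of our formula. Vummintala et al.~\cite{FLIGHT} study the structure of concave welfare functions, including the logarithm of the Nash welfare. Chan, Lin and Wang~\cite{CLW} approximate the geometric mean when the facility is obnoxious.

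Phantom median mechanisms are due to Moulin~\cite{Moulin80}. Aziz et al.~\cite{ALLW} show that evenly spaced phantoms give the best utilitarian ratio subject to Unanimous Fair Share. Our phantoms are instead placed to suit the Nash objective. Our deterministic lower bound moves agents onto the facility, a device from Procaccia and Tennenholtz~\cite{PT}.

The idea of mixing the optimal location with reported locations was used for the maximum cost in~\cite{PT}, and for the least squares objective by Feldman and Wilf~\cite{FW}. Feigenbaum, Sethuraman and Ye~\cite{FSY} consider mixtures of the optimum, dictatorships and order statistics with fixed probabilities. For $L_p$ costs with integer $p>2$, they use a harmonic sum to show that the probability of the optimum must vanish as $n$ grows. Our logarithmic mechanism is a mixture of this kind, but our lower bound places no restriction on the form of the mechanism.

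\section{Preliminaries}

There are $n\geq2$ agents with location profile $\x=(x_1,\dots,x_n)\in[0,1]^n$. A facility at $y\in[0,1]$ gives agent $i$ utility $u(y,x_i)=1-|y-x_i|$. We write
\[
\USW(y,\x)=\sum_i u(y,x_i),\qquad \Nash(y,\x)=\prod_i u(y,x_i),\qquad \OPT(\x)=\max_y\Nash(y,\x),
\]
and denote the location attaining $\OPT(\x)$ by $\NFL(\x)$. A mechanism $f$ maps each profile to a point of $[0,1]$, which may be random. Its \emph{approximation ratio} is
\[
\sup_{\x\in[0,1]^n}\frac{\OPT(\x)}{\E[\Nash(f(\x),\x)]}.
\]

\begin{definition}
A mechanism is \emph{strategy-proof in expectation} if $\E|f(\x)-x_i|\leq\E|f(x_i',\x_{-i})-x_i|$ for all $\x$, $i$ and $x_i'$. A deterministic mechanism with this property is \emph{strategy-proof}. A mechanism is \emph{universally strategy-proof} if it is a fixed lottery over deterministic strategy-proof mechanisms.
\end{definition}

We use two known facts. First, strategy-proof mechanisms are \emph{partially group strategy-proof}: agents who share a location cannot gain by misreporting together~\cite{LSWZ}. This follows by changing their reports one at a time. Second, for fixed \emph{phantoms} $p_1,\dots,p_{n-1}\in[0,1]$, the mechanism returning the median of $x_1,\dots,x_n,p_1,\dots,p_{n-1}$ is strategy-proof, anonymous and Pareto optimal~\cite{Moulin80}.

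\section{The Nash Solution: Structure and Efficiency}

Wherever $\Nash(y,\x)>0$, the right derivative of $\ln\Nash(y,\x)$ in $y$ is $\sum_i\psi(x_i-y)$, where
\[
\psi(z)=\frac1{1-z}\quad(0<z<1),\qquad \psi(z)=-\frac1{1+z}\quad(-1<z\leq0).
\]
The function $\ln(1-|z|)+z^2/2$ is concave. Hence $y^*=\NFL(\x)$ is unique, and
\begin{equation}\label{eq:gauss}
\Nash(y,\x)\leq\OPT(\x)\,e^{-n(y-y^*)^2/2}\qquad\text{for all }y.
\end{equation}
As $\psi$ is increasing, $\NFL$ is non-decreasing in each report \cite[Lemma~3]{LAW}. We first show that an agent's influence on the Nash solution is limited by her rank.

\begin{lemma}\label{lem:rank}
Suppose that one report moves from $t$ to $t'>t$, that no other report lies in $(t,t')$, and that exactly $j-1$ other reports lie in $[t',1]$. If the Nash solution was at $y<t$ before the move, then afterwards it is at most $y+(t'-t)/j$.
\end{lemma}
\begin{proof}
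Let $d=(t'-t)/j$, $y'=y+d$ and $z=t'-y'$. We compare the right derivative at $y'$ after the move with the right derivative at $y$ before it, which is at most $0$. Note that $\psi$ is convex on $(0,1)$. The moving agent's argument rises from $t-y>0$ to $z$, by $(j-1)d$, so her term rises by at most $(j-1)d\,\psi'(z)$. For each of the $j-1$ agents in $[t',1]$, the argument falls by $d$ and remains at least $z$, so the term falls by at least $d\,\psi'(z)$. No other term rises. The new right derivative at $y'$ is therefore at most $0$, and the lemma follows from strict concavity.
\end{proof}

Next, we show that the set of nearly optimal locations either contains many agents or is large. The appropriate measure of size is the \emph{arcsine distribution}, with density $1/(\pi\sqrt{y(1-y)})$ on $[0,1]$.

\begin{lemma}\label{lem:width}
For every $\x$, the set $\{y:\Nash(y,\x)\geq\OPT(\x)/e\}$ contains more than $\sqrt n$ agents or has arcsine probability at least $1/(\pi\sqrt{12n})$.
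\end{lemma}
\begin{proof}
By symmetry assume $y^*\leq\frac12$, and write $u_i=u(y^*,x_i)$. Moving the facility a fraction $s$ of the way to $\frac12$ gives agent $i$ utility at least $(1-s)u_i+s/2$. Since this cannot increase the Nash welfare, differentiating at $s=0$ gives $\sum_i1/u_i\leq2n$. Thus every $u_i$ is at least $a=\max\{y^*,1/(2n)\}$, and $\sum_iu_i^{-2}\leq2n/a$. Optimality also gives numbers $\sigma_i\in[-1,1]$ with $\sum_i\sigma_i/u_i=0$, where $\sigma_i$ is the sign of $x_i-y^*$ whenever $x_i\neq y^*$. This holds for $y^*=0$ too, since moving left of $0$ would hurt every agent.

Let $\bar t=\sqrt{a/(8n)}\leq a/2\leq\frac14$. For $t\in[0,\bar t]$, let $M(t)$ count the agents in $[y^*,y^*+t)$. These agents have $u_i\geq\frac34$, and lose at most $t$ when the facility moves to $y^*+t$. Every other utility changes by exactly $\sigma_it$. Using $\ln(1+z)\geq z-z^2$ for $|z|\leq\frac12$, we obtain
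\[
\ln\frac{\Nash(y^*+t,\x)}{\OPT(\x)}\geq t\sum_i\frac{\sigma_i}{u_i}-t^2\sum_i\frac1{u_i^2}-3tM(t)\geq-\frac14-3tM(t).
\]
Let $t_0$ be the largest $t\in[0,\bar t]$ with $M(t)\leq\sqrt n$. As $\bar t\sqrt n\leq\frac14$, the set in the statement contains $[y^*,y^*+t_0]$. If $t_0<\bar t$, this interval contains more than $\sqrt n$ agents. Otherwise it has length $\bar t$ and lies in $[0,3a/2]$, so its arcsine probability is at least $\bar t/(\pi\sqrt{3a/2})=1/(\pi\sqrt{12n})$.
\end{proof}

The first-order condition also determines the efficiency of the Nash solution.

\begin{theorem}\label{thm:usw}
For all $\x$ and $z$, we have $\USW(z,\x)\leq\frac{1+\sqrt2}2\,\USW(\NFL(\x),\x)$. No smaller constant holds for all $n$.
\end{theorem}
\begin{proof}
Let $c=(1+\sqrt2)/2$, so that $c(c-1)=\frac14$. By symmetry assume $z=y^*+t$ with $t>0$, and write $u_i=u(y^*,x_i)$. If $x_i>y^*$, the AM--GM inequality gives
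\[
u(z,x_i)-cu_i\leq t-(c-1)u_i\leq ct^2/u_i.
\]
If $x_i\leq y^*$, then $u(z,x_i)=u_i-t\geq0$, and so
\[
u(z,x_i)-cu_i=-t-(c-1)u_i\leq-ct\leq-ct^2/u_i.
\]
Summing, $\USW(z,\x)-c\,\USW(y^*,\x)\leq ct^2\sum_i\psi(x_i-y^*)\leq0$.

The matching example is from \cite[Lemma~6]{LAW}. With a fraction $r\leq\frac12$ of the agents at $1$ and the rest at $0$, the ratio is $(1-r)/(r^2+(1-r)^2)$, which tends to $c$ as $r\to1-1/\sqrt2$.
\end{proof}

\section{Strategic Aspects}

We take the three notions of strategy-proofness from strongest to weakest. In each case we state a lower bound and then give a mechanism.

\subsection{Deterministic Mechanisms}

Suppose that the facility is at $p$, a fraction $\alpha$ of the agents is at $1$, and the rest are at $p$. The loss in logarithmic Nash welfare per agent is
\[
\ell(\alpha,p)=\max_{0\leq t\leq1-p}\big\{\alpha\ln(1+t/p)+(1-\alpha)\ln(1-t)\big\},
\]
where we set $\ell(0,0)=0$ and $\ell(\alpha,0)=\infty$ for $\alpha>0$. This function is non-decreasing in $\alpha$. It is non-increasing and continuous in $p$, as a map to $[0,\infty]$. The maximum is attained when $p+t$ is the point of $[p,1]$ nearest to $\alpha(1+p)$, so for $p>0$,
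\begin{equation}\label{eq:ell}
\ell(\alpha,p)=
\begin{cases}
0&\text{if }\alpha(1+p)\leq p,\\
(2\alpha-1)\ln(1/p)&\text{if }\alpha(1+p)\geq1,\\
\ln(1+p)+\alpha\ln(\alpha/p)+(1-\alpha)\ln(1-\alpha)&\text{otherwise.}
\end{cases}
\end{equation}

\begin{definition}\label{def:rho}
Let $\lambda(\alpha)=\min_{p\in[0,1]}\max\{\ell(\alpha,p),\ell(1-\alpha,1-p)\}$, and define
\[
\rho_n=\max_{0\leq k\leq n}e^{n\lambda(k/n)},\qquad \gamma=\sup_{\alpha\in[0,1]}e^{\lambda(\alpha)}.
\]
\end{definition}

\begin{theorem}\label{thm:detlow}
Every deterministic strategy-proof mechanism has approximation ratio at least $\rho_n$.
\end{theorem}
\begin{proof}
Fix $k$, and let $p$ be the output when the first $n-k$ agents are at $0$ and the others are at $1$. Move the first group to $p$. This group could obtain $p$ by reporting $0$, so by partial group strategy-proofness the output is still $p$. The ratio on the new profile is $e^{n\ell(k/n,p)}$. Moving the second group to $p$ instead gives the ratio $e^{n\ell(1-k/n,1-p)}$. The larger of the two is at least $e^{n\lambda(k/n)}$.
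\end{proof}

The \textsc{NashPhantom} mechanism returns the median of the reports and the phantoms
\[
p_k=\min\{p\in[0,1]:n\,\ell(k/n,p)\leq\ln\rho_n\},\qquad k=1,\dots,n-1.
\]

\begin{theorem}\label{thm:detup}
\textsc{NashPhantom} is strategy-proof, anonymous and Pareto optimal, and its approximation ratio is exactly $\rho_n$.
\end{theorem}
\begin{proof}
Only the upper bound on the ratio remains to be shown. As $\ell$ is non-decreasing in $\alpha$, we have $0<p_1\leq\dots\leq p_{n-1}$. Set $p_0=0$ and $p_n=1$. Then for $0\leq k\leq n$,
\begin{equation}\label{eq:both}
n\,\ell(k/n,p_k)\leq\ln\rho_n\qquad\text{and}\qquad n\,\ell(1-k/n,1-p_k)\leq\ln\rho_n.
\end{equation}
This is immediate for $k\in\{0,n\}$. For other $k$, some $p$ satisfies both inequalities by the definition of $\rho_n$. It has $p\geq p_k$, and lowering it to $p_k$ preserves both.

Let $y$ be the output, and consider another location $y+t$ with $t>0$. Suppose that $k$ agents lie strictly to the right of $y$. At most $n-1$ of the $2n-1$ points exceed their median, so at most $n-1-k$ phantoms exceed $y$. Hence $y\geq p_k$. Each of the $k$ agents has utility at least $y$, and gains at most $t$ when the facility moves to $y+t$. Each other agent has utility at most $1$, and loses $t$. The Nash welfare is therefore multiplied by at most
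\[
(1+t/y)^k(1-t)^{n-k}\leq e^{n\ell(k/n,y)}\leq e^{n\ell(k/n,p_k)}\leq\rho_n,
\]
where the first factor is omitted if $k=0$. For locations to the left of $y$, suppose that $n-k$ agents lie strictly to the left of $y$. The same count gives $y\leq p_k$, and the mirrored argument applies with the second inequality of~\eqref{eq:both}.
\end{proof}

For example, $\rho_2=9/8$. We now find the rate at which $\rho_n$ grows.

\begin{theorem}\label{thm:gamma}
For every $n$ we have $e^{-3}\gamma^n\leq\rho_n\leq\gamma^n$. Moreover, $1.08<\gamma<1.09$.
\end{theorem}
\begin{proof}
By monotonicity in $p$, the value $\lambda(\alpha)$ lies between $\ell(\alpha,p)$ and $\ell(1-\alpha,1-p)$ for every $p$. For $\alpha=\frac23$ and $p=0.7936$, formula~\eqref{eq:ell} shows that $e^{3\lambda(\alpha)}$ lies between $1/p$ and $4(2-p)^3/(27(1-p))$. Both exceed $1.26>1.08^3$, so $\gamma>1.08$.

For $\alpha\in[a,b]$ we have $\lambda(\alpha)\leq\max\{\ell(b,p),\ell(1-a,1-p)\}$. By~\eqref{eq:ell}, this maximum is below $0.086<\ln1.09$ in each column of the following table.
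\begin{center}
\begin{tabular}{c|ccccccccc}
$a$&.5&.56&.6&.63&.655&.68&.71&.75&.83\\
$b$&.56&.6&.63&.655&.68&.71&.75&.83&1\\
$p$&.56&.66&.72&.76&.79&.815&.845&.88&.94
\end{tabular}
\end{center}
As $\lambda(\alpha)=\lambda(1-\alpha)$, we conclude that $\gamma<1.09$.

The bound $\rho_n\leq\gamma^n$ holds by definition. For the other bound, take any $\alpha$ with $\lambda(\alpha)>\ln1.08$. Then $0<\alpha<1$, and by continuity some $p$ satisfies $\ell(\alpha,p)=\ell(1-\alpha,1-p)=\lambda(\alpha)$. Since $\ell(\cdot,p)\leq\ln(1/p)$, and likewise for $1-p$, both $p$ and $1-p$ are below $1/1.08$ and hence above $0.07$. Now $\ell(\cdot,p)$ is a maximum of affine functions with slopes in $[0,2\ln(1/p)]\subseteq[0,6]$, and the same bound of $6$ applies to $\ell(\cdot,1-p)$. Choosing $k$ with $|k/n-\alpha|\leq1/(2n)$ therefore gives $\lambda(k/n)\geq\lambda(\alpha)-3/n$. Taking the supremum over $\alpha$ completes the proof.
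\end{proof}

Numerically, $\gamma\approx1.0801$. For the geometric mean studied in~\cite{Walsh}, these theorems show that the optimal deterministic ratio is $\rho_n^{1/n}$, and that its supremum over $n$ is exactly $\gamma$.

\subsection{Universally Strategy-Proof Mechanisms}

By~\eqref{eq:gauss}, a location is useful only if it is within about $1/\sqrt n$ of the optimum. Following Yao's principle, we give a family of profiles on which every deterministic strategy-proof mechanism is rarely this close.

\begin{theorem}\label{thm:unilow}
Every universally strategy-proof mechanism has approximation ratio $\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
Let $m=\lceil\sqrt n\rceil$ and $k=\lceil n/2\rceil$. For $a\in\{0,\frac1{4m},\dots,\frac{m-1}{4m}\}$, let $\x^a$ have the first $n-k$ agents at $a$ and the others at $1$. Its Nash solution is $k(1+a)/n$. These $m$ points are at least $\frac12$, and are at least $1/(8m)\geq1/(16\sqrt n)$ apart.

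Let $f$ be deterministic and strategy-proof. If $f(\x^a)>f(\x^{b})\geq\frac14$, then the agents at $a$ gain by jointly reporting $b$. So $f$ takes at most one value in $[\frac14,1]$ on these profiles. By~\eqref{eq:gauss},
\[
\sum_a\frac{\Nash(f(\x^a),\x^a)}{\OPT(\x^a)}\leq me^{-n/32}+2\sum_{j\geq0}e^{-j^2/512}=O(1).
\]
The same bound holds in expectation for a lottery over such mechanisms. Hence on one of the $m$ profiles the lottery obtains an $O(1/m)$ fraction of the optimum.
\end{proof}

The \textsc{AgentOrArcsine} mechanism returns the report of a uniformly random agent with probability $\frac12$. Otherwise it ignores the reports and draws a point from the arcsine distribution.

\begin{theorem}\label{thm:uniup}
\textsc{AgentOrArcsine} is universally strategy-proof and has approximation ratio at most $60\sqrt n$.
\end{theorem}
\begin{proof}
The mechanism is a lottery over dictatorships and constant mechanisms. By Lemma~\ref{lem:width}, it obtains at least $\OPT(\x)/e$ with probability at least $1/(2\pi\sqrt{12n})$. Finally, $2e\pi\sqrt{12}<60$.
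\end{proof}

\subsection{Strategy-Proofness in Expectation}

Even the weakest of the three notions is incompatible with a constant ratio.

\begin{theorem}\label{thm:explow}
Every mechanism that is strategy-proof in expectation has approximation ratio $\Omega\big(\log n/(\log\log n)^3\big)$.
\end{theorem}

The proof is in Appendix~\ref{app}. It follows a path of random profiles along which agents move from $0$ to points near $1$, so that the Nash solution doubles $\Theta(\log n)$ times. We track a smoothed probability that the facility is close to an endpoint, with closeness measured on the current scale of the Nash solution. Strategy-proofness prevents this quantity from falling much on average, while a good mechanism must raise it at each doubling. Since it lies in $[0,1]$, the ratio cannot be small.

A simple mechanism nearly meets this bound. Let $W_n=1+2\sum_{j=1}^n1/j$. The \textsc{NashOrRank} mechanism returns $\NFL(\x)$ with probability $1/W_n$. For each $j=1,\dots,n$, it returns the $j$th largest report with probability $1/(jW_n)$, and the $j$th smallest report with probability $1/(jW_n)$. Probabilities assigned to the same point are added.

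\begin{theorem}\label{thm:expup}
\textsc{NashOrRank} is strategy-proof in expectation and anonymous, always returns a Pareto optimal location, and has approximation ratio at most $W_n\leq2\ln n+3$.
\end{theorem}
\begin{proof}
Anonymity is clear, and every output lies between the extreme reports. The ratio holds because the optimum is returned with probability $1/W_n$.

By symmetry, it suffices to consider an agent at $x_i$ who reports a larger value. Split her move at the other agents' reports, and consider one step from $t\geq x_i$ to $t'>t$. Let $j$ be as in Lemma~\ref{lem:rank}. The $j$th largest report moves from $t$ to $t'$, and the other order statistics stay fixed. This raises her expected distance by at least $(t'-t)/(jW_n)$. Meanwhile, the Nash solution moves weakly to the right. This can help her only if it started at some $y<x_i\leq t$. In that case Lemma~\ref{lem:rank} bounds her expected gain by $(t'-t)/(jW_n)$. Hence no step is profitable.
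\end{proof}

\section{Discussion and Future Work}

For one facility on an interval, the loss in Nash welfare caused by incentives depends sharply on the notion of strategy-proofness. It is exponential for deterministic mechanisms, of order $\sqrt n$ for lotteries over them, and $(\log n)^{1-o(1)}$ when truthfulness is required only in expectation.

A factor of $(\log\log n)^3$ remains between Theorems~\ref{thm:explow} and~\ref{thm:expup}. Our randomized results concern the expected product of the utilities. They do not determine the optimal ratio for the expected geometric mean, or for the product of expected utilities. It would also be interesting to know whether similar separations hold on trees or with several facilities.

\begin{thebibliography}{99}
\bibitem{ALLW} H. Aziz, A. Lam, B. E. Lee and T. Walsh. Strategyproof and proportionally fair facility location. arXiv:2111.01566, 2021.
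\bibitem{CLW} H. Chan, J. Lin and C. Wang. Obnoxious facility location problems: Strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs. arXiv:2512.18620, 2025.
\bibitem{FSY} I. Feigenbaum, J. Sethuraman and C. Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. arXiv:1305.2446, 2013.
\bibitem{FW} M. Feldman and Y. Wilf. Strategyproof facility location and the least squares objective. In \emph{Proc. ACM EC}, 2013.
\bibitem{LAW} A. Lam, H. Aziz and T. Walsh. Nash welfare and facility location. arXiv:2310.04102, 2023.
\bibitem{LSWZ} P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{Proc. ACM EC}, 2010.
\bibitem{Moulin80} H. Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.
\bibitem{Moulin03} H. Moulin. \emph{Fair Division and Collective Welfare}. MIT Press, 2003.
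\bibitem{PT} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.
\bibitem{FLIGHT} A. M. Vummintala, S. Gupta, S. Jain and S. Gujar. FLIGHT: Facility location integrating generalized, holistic theory of welfare. arXiv:2502.14732, 2025.
\bibitem{Walsh} T. Walsh. Equitable mechanism design for facility location. In \emph{Proc. IJCAI}, 2025. arXiv:2506.10460.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:explow}}\label{app}

\noindent\textbf{Theorem~\ref{thm:explow}.} Every mechanism that is strategy-proof in expectation has approximation ratio $\Omega\big(\log n/(\log\log n)^3\big)$.

\medskip
Fix such a mechanism, with ratio $\rho$. Set
\[
L=\Big\lfloor\frac{\log_2n}{20}\Big\rfloor,\quad H=\lceil8\ln L\rceil,\quad h=\lceil2\log_2H\rceil+h_0,\quad \varepsilon=2^{-h},\quad \theta=\frac23,\quad s_l=2^{-l}.
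\]
Here $h_0\geq8$ is an absolute integer constant, chosen at the end. The constants in $O(\cdot)$ do not depend on $h_0$ until that choice is made. We take $n$ sufficiently large, so that in particular $h<H<L$. We will prove $\rho=\Omega(L/H^3)$, and may therefore assume $\rho\leq L$.

\subsection{Incentive Constraints}

Let $I=\{3L-H,\dots,4L\}$. All agents will lie in the finite set
\[
Z=\{0\}\cup\{s_i:i\in I\}\cup\{1-s_l:1\leq l\leq4L\}.
\]
We call the point $1-s_l$ \emph{level} $l$. Given a distribution $\mathbf p$ on $Z$, draw the $n$ reports independently from $\mathbf p$, and let $Y$ be the resulting facility location. The expectation of a bounded function of $Y$ is a polynomial in the masses $p_z$, $z\neq0$, where the point $0$ receives the remaining mass. We use the following such polynomials:
\[
\mu=\E Y,\qquad U_z=\E|Y-z|,\qquad A_i=\E\Big(1-\frac Y{s_i}\Big)_+,\qquad B_i=\E\Big(1-\frac{1-Y}{s_i}\Big)_+,
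\]
and $\Phi_i=A_i+B_i$. For $i\geq1$, each of $A_i$, $B_i$ and $\Phi_i$ lies in $[0,1]$ and is non-increasing in $i$. Also,
\begin{equation}\label{eq:U}
U_0=\mu,\qquad U_{s_i}=\mu-s_i+2s_iA_i,\qquad U_{1-s_i}=1-s_i-\mu+2s_iB_i.
\end{equation}

Let $D_z$ be the partial derivative with respect to $p_z$, and let $D_0=0$. Applied to one of these expectations, $D_z$ gives the sum over the agents of the effect of that agent reporting $z$ rather than $0$, with the other reports drawn from $\mathbf p$. Strategy-proofness in expectation therefore implies
\begin{equation}\label{eq:SP}
D_zU_z\leq D_rU_z\qquad\text{for all }z,r\in Z.
\end{equation}
In particular, transferring mass from $z$ to $r$ cannot decrease $U_z$ or increase $U_r$. This has two consequences.
\begin{itemize}
\item[(a)] A transfer of any amount of mass between two points $z,r\in[1-s,1]$ changes $\mu$ by at most $2s$, because $U_z$ and $U_r$ are always within $s$ of $1-\mu$.
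\item[(b)] A transfer of any amount of mass from $0$ to $s_i$ decreases $U_{s_i}$ by at most $2s_i$, because $U_{s_i}$ is always within $s_i$ of $U_0$.
\end{itemize}

Define
\[
R_i=-D_{1-s_i}U_{1-s_i}\quad(1\leq i\leq4L),\qquad Q_i=-D_{s_i}U_{s_i},\quad T_i=R_i+Q_i\quad(i\in I).
\]
These measure how much agents at $1-s_i$ and $s_i$ prefer the truth to reporting $0$. They are non-negative by~\eqref{eq:SP} with $r=0$.

We rescale the masses on the levels. Let $w_l=2^l+1$ and $q_l=w_l\,p_{1-s_l}$, and let $\partial_l=D_{1-s_l}/w_l$ be the derivative with respect to $q_l$. For $v\in\mathbb R^{4L}$, write $\partial_v=\sum_lv_l\partial_l$.

\begin{lemma}
For every $i\in I$ and every level $l$,
\begin{align}
\min\{\partial_lB_i,\ \partial_l\Phi_i\}&\geq-2^{i-l-1}T_i,\label{eq:mono}\\
R_i&\leq R_{i-1}+2(1+s_i)\,\partial_i(2B_{i-1}-B_i).\label{eq:rec}
\end{align}
\end{lemma}
\begin{proof}
Let $D=D_{1-s_l}$. By~\eqref{eq:U} and~\eqref{eq:SP},
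\[
D\mu\geq0,\qquad 2s_iDB_i\geq D\mu-R_i,\qquad 2s_iDA_i\geq-D\mu-Q_i.
\]
So $2s_iDB_i$ and $2s_iD\Phi_i$ are both at least $-T_i$, which gives~\eqref{eq:mono}. Now take $l=i$. Then $R_i=D\mu-2s_iDB_i$, while~\eqref{eq:SP} with $z=1-s_{i-1}$ gives $D\mu\leq R_{i-1}+4s_iDB_{i-1}$. As $s_iw_i=1+s_i$, this gives~\eqref{eq:rec}.
\end{proof}

\subsection{A Path of Distributions}

We now choose $\mathbf p$ as a function of a random \emph{background} and a parameter $\kappa\in[3L-1,4L]$. The background consists of the following independent random variables.
\begin{itemize}
\item For $i\in I$, the mass $p_{s_i}$ is uniform on $[0,6^{-L}]$.
\item For $2\leq l\leq4L$, the variable $\eta_l\in[1,2]$ has density $\varphi(t)$ proportional to $e^{-H|t-3/2|}$.
\end{itemize}
Put $\xi_l=\theta^l\eta_l/4$ for $l\geq2$, and $\xi_1=1-\sum_{l\geq2}\xi_l\in[\frac13,1]$. With $\mathbf e_l$ the unit vectors of $\mathbb R^{4L}$, define the probability vectors
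\[
\bar g(\kappa)=\frac1H\sum_{d=1}^H\mathbf e_{\lfloor\kappa\rfloor-d},\qquad g(\kappa)=(1-\varepsilon)\,\mathbf e_{\lfloor\kappa\rfloor}+\varepsilon\,\bar g(\kappa).
\]
Finally, with $c=\ln(3/2)$, set
\[
q=\xi+\theta^{4L}\mathbf e_{4L}+c\int_\kappa^{4L}\theta^tg(t)\,dt.
\]
Since $g_l(t)=0$ for $t<l$, we have $0\leq q_l-\xi_l\leq\theta^l$. Hence
\begin{equation}\label{eq:q}
\sum_lq_l=1+\theta^\kappa,\qquad \frac{\theta^l}4\leq q_l\leq2\theta^l,\qquad \frac{dq}{d\kappa}=-c\,\theta^\kappa g(\kappa)\quad(\kappa\notin\mathbb Z).
\end{equation}
As $w_l\geq3$, the levels carry total mass at most $\frac23$, so $\mathbf p$ is a valid distribution. The next lemma holds because the Nash solution is of order $2^{-\kappa}$ with high probability.

\begin{lemma}\label{lem:signal}
For every background, every integer $k\in[3L,4L-1]$ and every $\kappa\in[k,k+1]$,
\[
\Phi_{k-h}-\Phi_{k-h+1}\geq2^{-11}\varepsilon/\rho.
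\]
\end{lemma}
\begin{proof}
For $0<y<\frac12$, let $\sigma(y)=\sum_zp_z\psi(z-y)$. The points $s_i$ carry mass $O(L6^{-L})=o(\theta^{4L})$. Using $p_{1-s_l}(1+s_l)=q_ls_l$ and~\eqref{eq:q},
\[
(1-y)\sigma(y)=\sum_lp_{1-s_l}\frac{1+s_l}{s_l+y}-1+o(\theta^{4L})=\theta^\kappa-\sum_l\frac{q_l\,y}{s_l+y}+o(\theta^{4L}).
\]
For $y=2^{-j}$, the last sum is at most $\sum_l2\theta^l\min\{1,2^{l-j}\}\leq12\theta^j$. If $j\leq4L$, it is at least $q_j/2\geq\theta^j/8$. Since $12\theta^7<0.71$ and $\theta^{-6}/8>1.42$, we obtain
\[
\sigma(2^{-k-8})\geq\theta^{4L}/4,\qquad\sigma(2^{6-k})\leq-\theta^{4L}/4.
\]
At each of these two points, the right derivative of $\ln\Nash(\cdot,\x)$ is a sum of $n$ independent terms with mean $\sigma(y)$ and absolute value at most $1/y\leq2^{4L+8}$. By Chebyshev's inequality, with probability $1-O(3^{8L}/n)\geq\frac12$ the derivative is at least $n\theta^{4L}/8$ at the first point and at most $-n\theta^{4L}/8$ at the second.

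For such a profile $\x$, concavity shows that every location outside $J=[2^{-k-9},2^{7-k}]$ has Nash welfare at most $\exp(-\Omega(n3^{-4L}))\OPT(\x)\leq\OPT(\x)/(2\rho)$. The mechanism must then choose a point of $J$ with probability at least $1/(2\rho)$. Overall, $\Pr[Y\in J]\geq1/(4\rho)$.

Finally, $\Phi_{k-h}-\Phi_{k-h+1}$ is the expectation of a non-negative function of $Y$. As $h\geq8$, we have $J\subseteq[0,s_{k-h+1}]$, so on $J$ this function equals $Y/s_{k-h}\geq2^{-9}\varepsilon$.
\end{proof}

\subsection{Averaging over the Background}

From now on, $\E$ denotes expectation over the background at a fixed $\kappa$. Let $v\in\mathbb R^{4L}$ satisfy $\sum_lv_l=0$. Moving $q$ in direction $v$ is then the same as moving each $\eta_l$ at speed $4\theta^{-l}v_l$. Let $F$ be a measurable function of the background with values in $[0,1]$ that is continuously differentiable along lines in this direction. Then
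\begin{equation}\label{eq:parts}
|\E\,\partial_vF|\leq4\Big(\sum_l|v_l|\theta^{-l}\Big)\big(H\,\E F+2L^{-3}\big).
\end{equation}
To see this, integrate by parts along these lines. The interior term is bounded using $|\varphi'|\leq H\varphi$, and the boundary terms using $\varphi(1)=\varphi(2)\leq He^{-H/2}\leq L^{-3}$.

\begin{lemma}\label{lem:crude}
For every $\kappa$, we have $\E Q_i\leq1$ for $i\in I$, and $\E R_i=O(H\theta^{-i})$ for $1\leq i<4L$.
\end{lemma}
\begin{proof}
Integrating over $p_{s_i}$ and using (b) gives $\E Q_i\leq2s_i6^L\leq2^{H+1}(3/4)^L\leq1$.

For the second bound, consider the directional derivative
\[
V_i=\frac{\partial_{i+1}-\partial_i}{1/w_i-1/w_{i+1}}.
\]
Its direction $v$ has $\sum_lv_l=0$ and $\sum_l|v_l|\theta^{-l}=O(3^i)$, and it changes the total probability mass on the levels at rate $-1$. By~\eqref{eq:SP}, $\partial_{i+1}U_{1-s_i}\geq-R_i/w_{i+1}$, while $\partial_iU_{1-s_i}=-R_i/w_i$. Therefore
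\[
R_i\leq V_iU_{1-s_i}=-V_i\mu+2s_iV_iB_i.
\]
By~\eqref{eq:parts}, the last term has expectation $O(H3^i2^{-i})=O(H\theta^{-i})$, and $|\E V_1\mu|=O(H)$.

For $j\geq2$, the direction of $V_j-V_{j-1}$ only redistributes mass among levels $j-1$, $j$ and $j+1$. Any two distributions on a line in this direction are joined by at most two transfers among these levels. By (a), $\mu$ varies by at most $4s_{j-1}$ on the line. Subtract from $\mu$ its minimum on each line, taken within the support of the background. This leaves the directional derivative unchanged, and gives a function with values in $[0,4s_{j-1}]$. Thus~\eqref{eq:parts} yields $|\E(V_j-V_{j-1})\mu|=O(H\theta^{-j})$. Summing over $j\leq i$ gives $|\E V_i\mu|=O(H\theta^{-i})$, as required.
\end{proof}

\subsection{Summing over the Scales}

Sums over $k$ below range over $3L,\dots,4L-1$, and $\tau$ is an integer with $h\leq\tau\leq H$. Define
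\begin{gather*}
\av G=\int_{k-1}^{k+1}(1-|\kappa-k|)\,\theta^\kappa\,\E G\,d\kappa,\qquad
\delta_\tau=\sum_k\int_k^{k+1}\E(\Phi_{k-\tau}-\Phi_{k-\tau+1})\,d\kappa,\\
S_k=\int_{k-1}^{k+1}\E(\Phi_{k-H}-\Phi_{k-h})\,d\kappa,\qquad S=\sum_kS_k.
\end{gather*}
Every $\delta_\tau$ is non-negative, and Lemma~\ref{lem:signal} gives
\begin{equation}\label{eq:signal}
\delta_h\geq2^{-11}\varepsilon L/\rho.
\end{equation}
Our goal is to show that $\delta_h=O(H)$. Splitting each $S_k$ at $\kappa=k$, and shifting $k$ by one in the left halves, gives
\begin{equation}\label{eq:S}
S\leq1+2\sum_{\tau=h}^H\delta_\tau.
\end{equation}

\paragraph{Step 1: Derivatives along the path.}
Let $F$ be a polynomial in $\mathbf p$ with values in $[0,1]$. By~\eqref{eq:q} and integration by parts in $\kappa$,
\begin{equation}\label{eq:path}
c\,\av{\partial_gF}=\int_{k-1}^k\E F\,d\kappa-\int_k^{k+1}\E F\,d\kappa.
\end{equation}
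Apply this to $F=\Phi_{k-\tau}$ and to $F=B_{k-H}$. Summing over $k$ and shifting $k$ by one in the first integral, we get
\begin{equation}\label{eq:tele}
c\sum_k\av{\partial_g\Phi_{k-\tau}}\leq1-\delta_\tau,\qquad c\sum_k\av{\partial_gB_{k-H}}\leq1.
\end{equation}
For $\kappa\in(k-1,k+1)$, the vector $g(\kappa)$ is supported on levels $k-H-1,\dots,k$. Let $v(\kappa)$ be any piecewise constant probability vector supported on levels at most $k$. Write $\partial_v=\partial_g+\partial_{v-g}$, and apply~\eqref{eq:path} to the first part and~\eqref{eq:parts} to the second. This gives
\begin{equation}\label{eq:score}
|\av{\partial_vF}|=O(HS_k+L^{-3})\qquad\text{whenever }0\leq F\leq\Phi_{k-H}-\Phi_{k-h}.
\end{equation}

\paragraph{Step 2: A sharper bound on $T_i$.}
Since $\theta^H\leq L^{-3.2}$, Lemma~\ref{lem:crude} gives
\begin{equation}\label{eq:top}
\av{T_{k-H}}=O(L^{-3}),\qquad\av{Q_{k-\tau}}=O(L^{-3}).
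\end{equation}
For $k-H\leq i\leq k-h$, put $F_i=B_{k-H}-B_i$, so that $0\leq F_i\leq\Phi_{k-H}-\Phi_{k-h}$. Iterating~\eqref{eq:rec},
\[
R_{k-\tau}\leq R_{k-H}+\sum_{i=k-H+1}^{k-\tau}2(1+s_i)\big(\partial_iB_{k-H}+\partial_iF_i-2\partial_iF_{i-1}\big).
\]
By~\eqref{eq:score}, the terms involving $F_i$ and $F_{i-1}$ contribute $O(H^2S_k+HL^{-3})$ to $\av{R_{k-\tau}}$.

For the remaining terms, let $\kappa\in(k-1,k+1)$. By~\eqref{eq:mono}, $\partial_lB_{k-H}+T_{k-H}\geq0$ for every $l$ in the support of $g(\kappa)$. Moreover, $g_i(\kappa)\geq\varepsilon/H$ for every $i$ in the sum above. Hence
\[
\sum_{i=k-H+1}^{k-\tau}2(1+s_i)\,\partial_iB_{k-H}\leq3\sum_{i=k-H+1}^{k-\tau}(\partial_iB_{k-H}+T_{k-H})\leq\frac{3H}\varepsilon\big(\partial_gB_{k-H}+T_{k-H}\big).
\]
Summing over $k$, and using~\eqref{eq:tele} and~\eqref{eq:top}, we conclude that
\begin{equation}\label{eq:fine}
\sum_k\av{T_{k-\tau}}=O(H/\varepsilon+H^2S).
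\end{equation}

\paragraph{Step 3: Conclusion.}
For $\kappa\in(k-1,k+1)$, inequality~\eqref{eq:mono} gives
\begin{align*}
\partial_g\Phi_{k-\tau}&=(1-\varepsilon)\,\partial_{\lfloor\kappa\rfloor}\Phi_{k-\tau}+\varepsilon\,\partial_{\bar g}\Phi_{k-H}-\varepsilon\,\partial_{\bar g}(\Phi_{k-H}-\Phi_{k-\tau})\\
&\geq-2^{-\tau}T_{k-\tau}-T_{k-H}-\varepsilon\,\partial_{\bar g}(\Phi_{k-H}-\Phi_{k-\tau}).
\end{align*}
Insert this into the first inequality of~\eqref{eq:tele}, and bound the three terms by~\eqref{eq:fine}, \eqref{eq:top} and~\eqref{eq:score} respectively. We obtain
\[
\delta_\tau=O\big(1+2^{-\tau}(H/\varepsilon+H^2S)+\varepsilon HS\big).
\]
Since $\sum_{\tau\geq h}2^{-\tau}=2\varepsilon$, there is an absolute constant $C$, independent of $h_0$, such that
\[
\sum_{\tau=h}^H\delta_\tau\leq C\,(H+\varepsilon H^2S)\leq CH+C2^{-h_0}S.
\]
Choose $h_0\geq8$ with $C2^{-h_0}\leq\frac14$. Then~\eqref{eq:S} yields $\delta_h\leq\sum_\tau\delta_\tau\leq2CH+\frac12$. Combining this with~\eqref{eq:signal} and $\varepsilon=\Theta(H^{-2})$ gives
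\[
\rho=\Omega\Big(\frac L{H^3}\Big)=\Omega\Big(\frac{\log n}{(\log\log n)^3}\Big),
\]
which proves the theorem. \qed

\end{document}
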